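# A PARALLEL ALGORITHM OF EVERY ORDER FOR P-MATRIX DIFFERENTIAL LINEAR COMPLEMENTARITY PROBLEMS, WITH A SHARP COST EXPONENT IN THE DIAGONAL CASE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of solving a differential linear complementarity problem with $n$ constraints to accuracy $\varepsilon=e^{-\ell}$. We assume a P-matrix linear complementarity system (LCS), polynomial source terms, a sectorial ODE matrix, and a time window on which the decoupling iteration of Wu and Chen contracts. Combining that iteration with adaptive piecewise polynomials gives a time-parallel algorithm that converges faster than any fixed order. It needs no information about the switching times and no nondegeneracy condition. For a diagonal LCS matrix, its cost is $\exp\sqrt{2\ell\ln\Lambda}$ times a polynomial in $\ell$ and the input length, where $\Lambda=n$ up to logarithmic factors. For tridiagonal and general matrices, $n$ is replaced by $n^3$ and $n2^n$. In the diagonal case the exponent is optimal, including the constant 2. This holds unconditionally for methods with piecewise polynomial output when $\ln\ell\ll\ln n\ll\ell$, and for computing the final state alone under the strong exponential time hypothesis. For sparse obstacle problems and a semidiscrete Signorini problem, the cost per window is linear in the dimension and subpolynomial in $1/\varepsilon$.

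**Key words.** dynamic complementarity problems, parallel computation, adaptive approximation, order barrier, lower bounds

**AMS subject classifications.** 65L70, 65Y05, 65Y20, 90C33

## 1. Introduction.

We consider the differential linear complementarity problem (DLCP)

$$\dot x=Ax+By+f(t),\qquad 0\le y\perp Nx+g(t)+My\ge0,\qquad x(0)=x_0,\tag{1.1}$$

for $t\in[0,T]$, with $x(t)\in\mathbb R^m$ and $y(t)\in\mathbb R^n$. If $M$ is a P-matrix, the static problem $\mathrm{LCP}(q,M)$ has a unique solution $y(q)$. This solution is piecewise linear in $q$ [3], and we write $L_M$ for its Lipschitz constant. Hence (1.1) has a unique solution, but $y(t)$ has kinks at times that are not known in advance.

The standard numerical method is implicit Euler time-stepping [1, 6]. Wu and Chen [18] proposed instead the functional iteration

$$y^{k+1}(t)=y\big(Nx^k(t)+g(t)\big),\qquad \dot x^{k+1}=Ax^{k+1}+By^{k+1}+f,\tag{1.2}$$

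both halves of which are parallel in time. They proved superlinear convergence in $k$, with a discretization error $O(h)$ on a grid of step $h$. Their Remark 2.5 argues that no more than first order should be expected unless the kinks are known beforehand. At first order, accuracy $\varepsilon$ costs $1/\varepsilon$ time points.

Methods that locate the switches attain higher order [9, 14] on trajectories with finitely many, suitably regular, switches. Finiteness is known for P-matrices [13], even uniformly under perturbations [12]. However, the number of switches can be exponential in the dimension, as section 4 shows. For general Lipschitz ODEs, high-precision integration is PSPACE-complete [8]. This leaves a basic question: *what does accuracy $\varepsilon$ cost when nothing is known about the switches and $n$ may be large?*

In this paper we answer the question for diagonal $M$ and give upper bounds for all P-matrices. Put $\ell=\ln(1/\varepsilon)$. Let $K$ be the number of hyperplanes that bound the complementary cones of $M$. Then $K=n$ for diagonal $M$, $K\le2n^3$ for tridiagonal $M$, and $K\le n2^n$ in general. We treat *normalized* problems (section 2.3): $A$ is sectorial, the data have unit size, and $TL_M\|B\|\|N\|$ is below a fixed constant. Longer intervals are split into such windows. For this summary, let $f,g$ be polynomials of degree $O(\ell)$ and let $\|A\|\le1/\varepsilon$.

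- An adaptive version of (1.2) reaches accuracy $\varepsilon$ with
$$(K\ell)^{O(1)}\exp\sqrt{2\ell\ln\Lambda},\qquad \Lambda=O(K\ell^3),\tag{1.3}$$
static LCP solves and polynomial-time local computations. They are arranged in $O(\ell(\ell+\ln K))$ parallel rounds (Corollary 2.5).
- For diagonal $M$ and $\ln\ell\ll\ln n\ll\ell$, the worst-case number of coefficients needed to represent $x$ by a piecewise polynomial is
$$\exp\Big((1+o(1))\sqrt{2\ln n\,\ln(1/\varepsilon)}\Big).\tag{1.4}$$
In this measure every order $r$ is attainable, up to logarithms, and its optimal price is a factor $n^{r/2+O(1)}$ (Corollary 4.4).
- Under the strong exponential time hypothesis (SETH), the constant 2 cannot be lowered even if only $x(T)$ is wanted (Theorem 4.5).

The exponent has a simple origin. An approximation with $W$ pieces and error $\delta$ can be improved to one with $\Lambda W$ pieces and error $\delta/W$. After $d$ such steps, $\Lambda^d$ pieces give an error of about $\Lambda^{-d^2/2}$. Conversely, a DLCP can multiply the frequency of a signal by about $n$ at each integration, while losing only the amplitude that integration must lose.

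The closest earlier idea is to carry piecewise polynomial expansions through the kinks. It is due to Griewank et al. [5] for order two and to Streubel, Tischendorf, and Griewank [15] for higher fixed orders. We know of no earlier cost bound that is polynomial in $n$ and subpolynomial in $1/\varepsilon$ for this class, and of no matching lower bound. Alternating iteration with coarsening is taken from Cohen, Dahmen, and DeVore [2], and geometric time meshes for stiff problems from [11]. Our lower bounds use the folding idea of Telgarsky [16], layered ODEs with cancellation as in [8], and the splitting of variables in [17].

Section 2 presents the algorithm and its analysis. Section 3 treats the Z-matrix LCS and sparse problems. Section 4 proves the lower bounds, and section 5 concludes.

## 2. The algorithm and its analysis for the P-matrix LCS.

We work with a block form that also covers the problems of section 3. Let $x=(x_1,\dots,x_p)$, with the Euclidean norm $|\cdot|$ on each block, and consider

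$$\dot x_i=A_ix_i+F_i(t,x)+\lambda_i,\qquad t\in[0,1],\quad i=1,\dots,p.\tag{2.1}$$

Each block is of one of two types. A *free* block has $\lambda_i=0$. A *constrained* block is scalar, has $A_i=0$, and satisfies $0\le\lambda_i\perp x_i\ge0$. We make three assumptions, with $s,K,\kappa\ge1$ and $0<\theta<\pi/2$.

**(A1)** $F_i(t,x)=G_i\big((x_j)_{j\in E_i},r_i(t)\big)$, where $|E_i|\le s$ and $r_i$ is a vector polynomial of degree at most $P_0$. The domain of $G_i$ is the whole space. It is covered by finitely many closed polyhedra, called *cells*, on each of which $G_i$ is affine. The cells are intersections of half-spaces bounded by hyperplanes from a set $\mathcal H_i$ with $|\mathcal H_i|\le K$.

**(A2)** $\|e^{zA_i}\|\le\kappa$ for $|\arg z|\le\theta$ and $|z|\le2$.

**(A3)** $|x_i(0)|\le1$, $|F_i(t,0)|\le1$, and
$$|F_i(t,x)-F_i(t,\tilde x)|\le\sum_jL_{ij}|x_j-\tilde x_j|,\qquad\sum_jL_{ij}\le\frac1{16\kappa}.$$

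Assumption (A2) follows from the sectorial resolvent bound used in [18, (2.1b)]; see [10, section 2.5]. Put $\alpha=1+\max_i\|A_i\|$. Throughout, $0<\varepsilon\le1/10$, and the constants $C$ and $O(\cdot)$ depend only on $\kappa$ and $\theta$ unless stated otherwise.

Let $\mathcal S_i(\xi,u)$ be the solution $w$ of block $i$ on an interval $[a,b]\subset[0,1]$, with $w(a)=\xi$ and with $F_i$ replaced by a given function $u$. For a constrained block, Skorokhod's formula gives

$$w(t)=W(t)-\min\Big\{0,\min_{a\le\tau\le t}W(\tau)\Big\},\qquad W(t)=\xi+\int_a^tu.\tag{2.2}$$

Equivalently, $w(t)=\max\{\xi+\int_a^tu,\ \max_{a\le\tau\le t}\int_\tau^tu\}$. For both types of block we therefore have

$$|\mathcal S_i(\xi,u)(t)-\mathcal S_i(\tilde\xi,\tilde u)(t)|\le\kappa\Big(|\xi-\tilde\xi|+\int_a^t|u-\tilde u|\Big).\tag{2.3}$$

By the contraction principle, (2.1) has a unique solution, and

$$|x_i|\le3\kappa,\qquad|\dot x_i|\le3\kappa\alpha.\tag{2.4}$$

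### 2.1. Derivation of the algorithm.

A *static solve* takes a point and returns a cell containing it, together with the affine formula for $G_i$ on that cell. The set $\mathcal H_i$ need not be listed. For a sufficiently large $C_0=C_0(\kappa,\theta)$, put

$$P=\max\{P_0,\lceil2\log_2(C_0/\varepsilon)\rceil\},\qquad D=\lceil\log_2(C_0KP^2\alpha/\varepsilon)\rceil.\tag{2.5}$$

The next two lemmas bound the number of pieces created by each half of (1.2).

**Lemma 2.1.** *Let $v_j$, $j\in E_i$, be polynomials of degree at most $P$. There is a set $Z$ of at most $KP$ times with the following property. If an interval has no point of $Z$ in its interior, then any cell that contains the curve $((v_j(t))_{j\in E_i},r_i(t))$ at the midpoint contains it on the whole interval.*

*Proof.* Compose the affine functions defining $\mathcal H_i$ with the curve. Let $Z$ consist of the zeros of those compositions that are not identically zero. All the compositions have constant sign in the interior of the interval. ∎

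**Lemma 2.2.** *Let $u$ be a polynomial of degree at most $P$ on $I=[a,b]$, with $|u|\le U$ and $|\xi|\le U$. Then $I$ can be split into at most*
$$J=\lceil C(P^2+\ln(1+\alpha))\rceil$$
*intervals, on each of which $w=\mathcal S_i(\xi,u)$ is within $CU2^{-P}$ of a polynomial of degree at most $P$.*

*Proof.* Consider first a free block. Markov's inequality gives $|u^{(k)}|\le(2P^2/|I|)^kU$ on $I$. Hence $|u|\le e^2U$ on the convex set of complex numbers within $|I|/P^2$ of $I$. We have

$$w(a+z)=e^{zA_i}\xi+z\int_0^1e^{(1-\tau)zA_i}u(a+\tau z)\,d\tau.$$

The exponential is bounded by $\kappa$ in the sector of (A2), and by $e$ for $|z|\le1/\alpha$. So $|w|\le CU$ on the disk with center $t\in I$ and radius

$$\rho(t)=\tfrac13\sin\theta\,\min\{|I|/P^2,\ t-a+1/\alpha\}.$$

By Cauchy's estimate, the Taylor polynomial of degree $P$ at $t$ has error at most $CU2^{-P}$ on $[t,t+\rho(t)/2]$.

Starting from $I$, bisect $[t,t+h]$ whenever $h>\rho(t)/2$. The first term in the minimum causes $O(P^2)$ bisections. The second causes $O(1)$ bisections on each of $O(\ln(1+\alpha))$ levels. This proves the claim for a free block.

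For a constrained block, $W$ in (2.2) has at most $P+1$ intervals of monotonicity. Each splits into at most two parts, on which $w$ is either zero or $W$ plus a constant. Apply the free case to $W$ and add these breakpoints. ∎

The algorithm stores each block as a piecewise polynomial, possibly discontinuous, on its own dyadic partition. Such a partition is the set of leaves of a tree of bisections of $[0,1]$. To *round* means to replace the coefficients by dyadic rationals, changing the function by at most $2^{-D}$. Let $\Pi_I$ be the $L^2(I)$ projection onto polynomials of degree at most $P$.

**Algorithm 1.** Set $v^0=0$ and $e_k=4\kappa2^{-k}$. For $k=0,1,\dots$, perform the following sweep for all blocks in parallel.

1. *Complementarity step.* Form the common refinement of the partitions of $v_j^k$, $j\in E_i$. On each interval, make a static solve at the midpoint and test whether the curve stays in the returned cell.
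   - If it does, let $u_i$ be the polynomial $F_i(t,v^k(t))$.
   - Otherwise bisect and repeat. An interval that still fails after $D$ bisections gets $u_i=0$.

   Round $u_i$.
2. *ODE step.* Compute a dyadic piecewise polynomial $z_i$ within $\varepsilon/8$ of $\mathcal S_i(x_i(0),u_i)$. If $e_k\le8\varepsilon$, stop and return $z$.
3. *Coarsening step.* Starting from $[0,1]$, bisect $I$ whenever $|I|^{-1}\int_I|z_i-\Pi_Iz_i|^2>(e_k/4)^2$. On the final intervals let $v_i^{k+1}=\Pi_Iz_i$, rounded.

All data are taken to be rational. Let $S$ bound $s$, the bit length of the data of one block, and the bit length of the answer to any static solve. A *local task* is either a static solve or a computation of $(SPD)^{O(1)}$ bit operations. For example, the test in step 1 is a local task, since it only asks for the signs of univariate rational polynomials on an interval. A *round* is a set of mutually independent local tasks.

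**Lemma 2.3.** *Suppose that $u_i$ has degree at most $P$, that $|u_i|\le P+2$, and that its tree has depth $O(D)$ and $R$ leaves. Then step 2 can be done with $R(PD)^{O(1)}$ local tasks in $O(D)$ rounds. The result has degree at most $P+1$ and depth $O(D)$.*

*Proof.* For a free block, refine each leaf as in Lemma 2.2. On a tree node $I=[a,b]$ we have

$$w(b)=e^{|I|A_i}w(a)+c_I,\qquad c_I=\int_Ie^{(b-\tau)A_i}u_i(\tau)\,d\tau.$$

If $I'$ and $I''$ are the left and right halves of $I$, then $c_I=e^{|I|A_i/2}c_{I'}+c_{I''}$. One pass up the tree gives all $c_I$, and one pass down gives $w$ at all left endpoints. The Taylor coefficients follow from $w^{(k+1)}=A_iw^{(k)}+u_i^{(k)}$. By Lemma 2.2 with $U=O(P)$, the truncation error is $O(P2^{-P})\le\varepsilon/16$.

On a leaf, $e^{|I|A_i}$ and $c_I$ are blocks of the exponential of $A_i$ augmented by a nilpotent matrix. Scaling and squaring computes them to any prescribed number of bits in polynomial time. Later operations amplify errors by at most $(1+\kappa)^{O(D)}(2\alpha)^P$, so polynomially many bits suffice.

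For a constrained block, bisect each leaf $D$ times toward the zeros of $u_i$, unless $u_i$ vanishes on it. Set $u_i=0$ on the final intervals that contain a zero in their interior. This changes $u_i$ by $O(P^22^{-D})$ in $L^1$ and makes $W$ monotone on each leaf. Passes through the tree then give $W(a)$ and $\mu=\min\{0,\min_{\tau\le a}W(\tau)\}$ at all left endpoints $a$. On the leaf starting at $a$, (2.2) becomes $w=(W-\mu)_+$. Bisect $D$ times toward its sign change, if any, use zero on the last interval containing it, and round. The total error is $O(P^22^{-D})\le\varepsilon/8$. ∎

### 2.2. Convergence and cost of Algorithm 1.

Let $\mathcal N(\varepsilon)$ be the least number such that every block $x_i$ is uniformly within $\varepsilon$ of a piecewise polynomial of degree at most $P$ with at most that many pieces. The breakpoints are arbitrary and may depend on $i$. Put

$$\Lambda=3sKPJ.$$

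**Theorem 2.4.** *Under (A1)–(A3), the following statements hold.*

1. *The solution of (2.1) satisfies*
$$\mathcal N(\varepsilon)\le\sqrt{6\kappa}\,\Lambda^3\exp\sqrt{2\ell\ln\Lambda}.\tag{2.6}$$
2. *Algorithm 1 stops after $O(\ell)$ sweeps, and $\max_i\|z_i-x_i\|_\infty\le\varepsilon$. It uses at most*
$$p\,sK\,\mathcal N(\varepsilon)\,(PD)^{O(1)}\tag{2.7}$$
*local tasks, arranged in $O(\ell D)$ rounds.*

*Note.* The first statement is a regularity estimate that makes no reference to the switches. The second shows that the algorithm adapts to the individual solution without knowing $\mathcal N(\varepsilon)$.

*Proof.* We treat the two statements separately.

**Part A: the bound (2.6).** We construct piecewise polynomials $q_i^j$ of degree at most $P$, with at most $\Lambda^j$ pieces each, such that

$$\delta_j:=\max_i\|q^j_i-x_i\|_\infty\le3\kappa\Lambda^{-j(j-1)/2}+\varepsilon/2.\tag{2.8}$$

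By (2.4) we may take $q^0=0$. Suppose $q^j$ has been constructed. Then $|q_i^j|\le7\kappa$, so $u=F_i(\cdot,q^j)$ satisfies $|u|\le2$.

The common refinement of the partitions of the blocks in $E_i$ has at most $s\Lambda^j$ intervals. Cut each of them at the points given by Lemma 2.1, and also add the uniform grid of step $\Lambda^{-j}$. We obtain at most $3sKP\Lambda^j$ intervals. Each has length at most $\Lambda^{-j}$, and on each $u$ is a polynomial of degree at most $P$.

On such an interval $[a,b]$, restart from the *exact* value $x_i(a)$. By (2.3) and (A3),

$$|\mathcal S_i(x_i(a),u)-x_i|\le(b-a)\,\delta_j/16\le\Lambda^{-j}\delta_j/16.$$

Lemma 2.2, with $U=3\kappa$, replaces $\mathcal S_i(x_i(a),u)$ by at most $J$ polynomial pieces, with an additional error of at most $\varepsilon/4$. This defines $q_i^{j+1}$, which has at most $\Lambda^{j+1}$ pieces. Moreover $\delta_{j+1}\le\Lambda^{-j}\delta_j/16+\varepsilon/4$, which proves (2.8).

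Take $d=1+\big\lceil\sqrt{2(\ell+\ln6\kappa)/\ln\Lambda}\,\big\rceil$. Then $\delta_d\le\varepsilon$, and

$$\Lambda^d\le\Lambda^2\exp\Big(\sqrt{2\ell\ln\Lambda}+\sqrt{2\ln(6\kappa)\ln\Lambda}\Big).$$

The last square root is at most $\ln\Lambda+\frac12\ln6\kappa$. This gives (2.6).

**Part B: the algorithm.** We prove by induction that

$$\|v_i^k-x_i\|_{L^2(0,1)}\le e_k,\qquad|v_i^k|\le4\kappa(P+1),\tag{2.9}$$

and that the tree of $v_i^k$ has depth at most $D$ and $O(\mathcal N(\varepsilon)D)$ nodes. This is true for $k=0$. Note that $e_k\ge4\varepsilon$ in every sweep that is performed.

Consider one interval $I$ of the common refinement in step 1. By Lemma 2.1, at most $KP$ subintervals fail the test on each level of bisection. So step 1 creates $O(KPD)$ nodes in $I$, and it sets $u_i=0$ on a subset of length at most $KP2^{-D}|I|$. By (2.9) and (A3), $|F_i(t,v^k)|\le P+1$. Therefore

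$$\|u_i-F_i(\cdot,v^k)\|_{L^1}\le3KP^22^{-D}\le\varepsilon/(8\kappa).$$

Lemma 2.3 applies to $u_i$, and (2.3) gives

$$\|z_i-x_i\|_\infty\le\kappa\sum_jL_{ij}\|v_j^k-x_j\|_{L^2}+\frac\varepsilon4\le\frac{e_k}8.\tag{2.10}$$

If the algorithm stops, this is at most $\varepsilon$.

Otherwise $\varepsilon<e_k/8$. Fix an approximation of $x_i$ as in the definition of $\mathcal N(\varepsilon)$. Suppose a dyadic interval contains none of its breakpoints in the interior. By (2.10), $z_i$ is then within $e_k/4$ of a polynomial of degree at most $P$ on that interval, so step 3 does not bisect it. Hence fewer than $\mathcal N(\varepsilon)$ intervals are bisected on each level. An interval of length $2^{-D}$ is never bisected, because by (2.4) $x_i$ is within $\varepsilon$ of a constant there. This proves the claim about the tree.

The errors of $z_i$, of the projection, and of the rounding add up to

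$$\|v_i^{k+1}-x_i\|_{L^2}\le e_k/8+e_k/4+e_k/8=e_{k+1}.$$

Expansion in Legendre polynomials gives $\|\Pi_Iz_i\|_\infty\le(P+1)\|z_i\|_\infty$, and $\|z_i\|_\infty\le\frac72\kappa$. This completes the induction.

Finally, each $u_i$ has $O(sKPD^2\mathcal N(\varepsilon))$ leaves. The integrals needed in step 3 are additive, so one pass up the tree of $z_i$ computes them exactly. All trees have depth $O(D)$ and are processed one level per round. Lemma 2.3 and the bound $O(\ell)$ on the number of sweeps now give (2.7) and the number of rounds. ∎

### 2.3. Application to the P-matrix DLCP.

We call (1.1) *normalized* if $T=1$, $f$ and $g$ are polynomials of degree at most $P_0$, $A$ satisfies (A2), and

$$L_M\|B\|\|N\|\le\frac1{16\kappa},\qquad|x_0|\le1,\qquad|By(g(t))+f(t)|\le1.$$

**Corollary 2.5.** *Let (1.1) be normalized and let $M$ be a P-matrix. Put $K=n$ if $M$ is diagonal, $K=2n^3$ if $M$ is tridiagonal, and $K=n2^n$ otherwise.*

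1. *Algorithm 1 computes $x$ to uniform accuracy $\varepsilon$ with*
$$(KPD)^{O(1)}\exp\sqrt{2\ell\ln\Lambda},\qquad\Lambda=O\big(KP(P^2+\ln(1+\alpha))\big),$$
*local tasks in $O(\ell D)$ rounds. These counts do not depend on $m$. For diagonal or tridiagonal $M$, each task takes time polynomial in $\ell$ and the input length.*
2. *For each fixed problem, the total bit cost is $\ell^{O(1)}$ as $\varepsilon\to0$, with a constant factor that depends on the problem.*

*Proof.* Use a single free block. The cells are given by the complementary cones

$$y_\beta=-M_{\beta\beta}^{-1}q_\beta\ge0,\qquad w_{\bar\beta}=q_{\bar\beta}+M_{\bar\beta\beta}y_\beta\ge0,\qquad q=Nx+g,$$

where $\beta\subset\{1,\dots,n\}$. A static solve amounts to solving one LCP. There are at most $n2^n$ inequalities in all. For diagonal $M$, each is a sign condition on one $q_i$.

For tridiagonal $M$, split $\beta$ into maximal runs of consecutive indices. If $i\in\beta$, the formula for $y_i$ depends only on the run containing $i$. If $i\notin\beta$, the formula for $w_i$ depends only on the possibly empty runs ending at $i-1$ and starting at $i+1$. Each case gives at most $n^2$ formulas, so $K\le2n^3$. The tridiagonal P-matrix LCP is solvable in polynomial time [4]. Statement 1 now follows from Theorem 2.4.

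For statement 2, generate $f$ and $g$ by an auxiliary linear ODE. Shen and Pang [13] proved that a solution of a homogeneous P-matrix linear complementarity system changes its mode only finitely often on a bounded interval. Between switches, $x$ is the restriction of an entire function. Thus $\mathcal N(\varepsilon)$ stays bounded as $\varepsilon\to0$, and (2.7) applies. ∎

One further static solve gives $y(t)$ at any time, with error at most $L_M\|N\|\varepsilon$. The algorithm has every order $r>0$, up to logarithmic factors, because

$$\exp\sqrt{2\ell\ln\Lambda}\le\Lambda^{r/2}\varepsilon^{-1/r}.\tag{2.11}$$

*Remark 2.1 (long time intervals).* Suppose the bound in (A2) holds on the whole sector. Split $[0,T]$ into $\omega=\lceil16\kappa L_M\|B\|\|N\|T\rceil$ windows. Each is normalized after rescaling time and the size of the data. By (2.3), errors and solution bounds grow by at most a constant factor per window. Thus statement 1 can be applied to the windows in succession, with $\ell$ replaced by $\ell+O(\omega)$ and with $\varepsilon$ measured relative to the size of the data.

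## 3. Generalization to the Z-matrix LCS and to sparse problems.

Let $M$ be a Z-matrix, and let $\mathcal Q$ be the polyhedral cone of those $q$ for which $\mathrm{LCP}(q,M)$ is feasible. The least-element solution $y_{\min}$ is Lipschitz on $\mathcal Q$ [1, Theorem 2.3]. It is also piecewise affine, being the unique solution of a parametric linear program [3]. Let $\hat y$ be $y_{\min}$ composed with the Euclidean projection onto $\mathcal Q$.

**Theorem 3.1.** *Suppose that the least-element DLCP has a solution on $[0,1]$ and is normalized, with $\hat y$ in place of $y$. Then Theorem 2.4 holds for this solution with $p=s=1$ and with a number $K$ that depends only on $M$.*

*Proof.* The map $\hat y$ is globally Lipschitz and piecewise affine, so (A1) holds with such a $K$. The least-element solution solves the ODE defined by $\hat y$, and that ODE has only one solution. ∎

For sparse problems, a separate mesh for each component removes the dimension from the exponent. We give two examples. The first is the obstacle problem

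$$\dot x=Ax+f+\lambda,\qquad0\le\lambda\perp x\ge0,\tag{3.1}$$

whose vector field is discontinuous.

The second is the semidiscrete Signorini problem [18, (4.5)–(4.6)] with mesh size $\Delta x$ and diffusion coefficient $c$. It has the form (1.1) with $m=n^2$ and $M=\operatorname{tridiag}(-1,4,-1)$. The matrix $A$ is a five-point stencil with $\|A\|_\infty\le8c/\Delta x^2$. Each row of $B$ has at most one nonzero entry, equal to $c/\Delta x^2$. Each row of $N$ has one nonzero entry, equal to $-2$.

**Theorem 3.2.** *Let the source terms be polynomials of degree $O(\ell)$, with $\|x_0\|_\infty\le1$ and $T\|f\|_\infty\le1/2$. Consider either*

1. *problem (3.1), with $x_0\ge0$, at most $s$ nonzero entries in each row of $A$, and $T\|A\|_\infty\le1/16$; or*
2. *the Signorini problem, with $\|g\|_\infty\le1$ and $cT/\Delta x^2\le1/144$.*

*Then $x$ can be computed on $[0,T]$ to accuracy $\varepsilon$ in the maximum norm with*
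$$m\exp\big(O(\sqrt{\ell\ln\ell})\big)=m\,\varepsilon^{-o(1)}$$
*local tasks in $O(\ell^2)$ rounds. The constants depend only on $s$ and on the constant in the degree bound.*

*Proof.* Rescale time to $[0,1]$, use scalar blocks, and include the term $Ax$ in $F$. Thus $A_i=0$ and $\kappa=1$. In case 1 all blocks are constrained and we may take $K=1$, so Theorem 2.4 applies directly.

In case 2 the static problem reads $y_j=\max\{0,(y_{j-1}+y_{j+1}-q_j)/4\}$. Hence $\|y\|_\infty\le\|q\|_\infty/2$, and $|\Delta y|\le M^{-1}|\Delta q|$ componentwise. The row sums of $M^{-1}$ are at most $1/2$.

Replace $y_i$ by the $i$th component of the solution of the LCP restricted to the indices $|j-i|\le k$. The same bounds hold for this restricted LCP. On those indices, the absolute difference $\eta_j$ of the two solutions satisfies $\eta_j\le(\eta_{j-1}+\eta_{j+1})/4$. Therefore $\eta_i\le2^{-k}\|q\|_\infty$.

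Both the original and the modified system satisfy (A3), since their Lipschitz row sums are at most $9cT/\Delta x^2$. By (2.3), their solutions differ by $O(2^{-k})$. Choose $k=O(\ell)$ so that this is at most $\varepsilon/2$. The modified system has $s=O(\ell)$ and, by the tridiagonal count, $K=O(\ell^3)$. So $\ln\Lambda=O(\ln\ell)$, and Theorem 2.4 applies with accuracy $\varepsilon/2$. ∎

## 4. Lower bounds.

All examples in this section have $A=0$, $M=I$, and constant $f,g$. Thus $y=(-Nx-g)_+$ and $L_M=1$.

### 4.1. A DLCP with nested clocks.

Let $b\ge1$ be an integer. A *layered system* has states that start at zero and are arranged in layers. Layer 0 is the time $t$. A state $\xi$ of layer $j\ge1$ obeys

$$\dot\xi=b^{j-1}\sum\beta\,(\varphi)_+,\qquad|\beta|\le b^2,\tag{4.1}$$

where each $\varphi$ is an affine function of the states in lower layers. States of the same layer may share terms $(\varphi)_+$.

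**Lemma 4.1.** *Let $n\ge\max\{b,16\kappa\}$. Suppose a layered system has at most $n$ states and at most $n$ terms $(\varphi)_+$, and that the coefficients of each $\varphi$ are bounded by $n$. Multiply the states of layer $j$ by*
$$a_j=\tfrac12\,b^{-j(j-1)/2}\,n^{-6j}\ \ge\ 3n^{-(j+6)^2/2}.$$
*The result is a normalized DLCP with $n$ constraints.*

*Proof.* For each term used in layer $j$, introduce the variable $y=a_{j-1}(\varphi)_+$. Add unused variables to bring their number to $n$. The $a_j$ decrease, so the entries of $N$ and $g$ are bounded by $n$. Since $a_jb^{j-1}/a_{j-1}=n^{-6}$, the entries of $B$ are bounded by $n^{-4}$. Hence $\|B\|\|N\|\le n^{-3}n^2=1/n$. Also $|f|=1/2$ and $|By(g)|\le n^{-3/2}$. ∎

We now construct the signals. Let $\sigma$ be the function that vanishes for $\rho\le0$ and has derivative

$$\sigma'(\rho)=\tfrac12\big[\rho_+-(\rho-1)_+-(\rho-2)_++(\rho-3)_+\big].$$

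It increases strictly from 0 to 1 on $[0,3]$. On $[1,2]$ it is affine, going from $1/4$ to $3/4$. Define two pulses supported in $[0,12]$:

$$\Phi_1(\rho)=\sigma(\rho-3)-\sigma(\rho-6),\qquad\Phi_2(\rho)=\sigma(\rho)-\sigma(\rho-9).$$

Both take values in $[0,1]$. We have $\int\Phi_1=3$, and $\Phi_2=1$ on $[3,9]$.

Fix an integer $\nu\ge1$ and put $b=24\nu$. For $\Phi\in\{\Phi_1,\Phi_2\}$ and $\gamma\in\{0,1\}^\nu$, define the *profile*

$$\Psi(\tau)=\sum_{a=0}^{\nu-1}\gamma_a\Phi(b\tau-12a),\qquad0\le\tau\le\tfrac12.$$

Extend it by $\Psi(\tau)=-\Psi(1-\tau)$ on $[\frac12,1]$, and by zero outside $[0,1]$. The derivative $\Psi'$ is continuous, piecewise linear, and **even** about $1/2$. It can be written as

$$\Psi'(\tau)=\sum_{k=0}^b\beta_k(\tau-k/b)_+,\qquad|\beta_k|\le b^2.\tag{4.2}$$

A function $c$ on $[0,1]$ is a *clock of level $j$* if there are $(2\nu)^j$ nonoverlapping intervals of length $b^{-j}$, called *slots*, such that:

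- $c$ maps each slot affinely onto $[0,1]$, in either direction;
- $c\notin(0,1)$ outside the slots.

For example, $c_0(t)=t$ is a clock of level 0.

**Lemma 4.2.** *Let $c_j$ be a clock of level $j$, let $\Psi$ be a profile, and let*
$$\dot\zeta=b^j\Psi'(c_j),\qquad\zeta(0)=0.\tag{4.3}$$

1. *On each slot $[t_0,t_0+b^{-j}]$ we have $\zeta(t)=\Psi(b^j(t-t_0))$. Outside the slots, $\zeta=0$.*
2. *If $\Phi=\Phi_1$ and all $\gamma_a=1$, then $c_{j+1}=2\zeta-\frac12$ is a clock of level $j+1$. Within each slot of $c_j$, it has two slots for each label $a\in\{0,\dots,\nu-1\}$.*
3. *If $\Phi=\Phi_2$, then $\zeta=\gamma_a$ on every slot of $c_{j+1}$ with label $a$.*

*Proof.* On a slot put $\tau=b^j(t-t_0)$. Then $c_j$ equals $\tau$ or $1-\tau$, and in both cases $\Psi'(c_j)=\Psi'(\tau)$. Outside the slots, $\Psi'(c_j)=0$. Since $\Psi(0)=\Psi(1)=0$, statement 1 follows.

In statement 2, $c_{j+1}\in[0,1]$ exactly when $\zeta\in[\frac14,\frac34]$. This happens exactly when $b\tau-12a\in[4,5]\cup[7,8]$ for some label $a$. These intervals have length $b^{-j-1}$ in time, and $\zeta$ is affine on each. On the same intervals $\Phi_2(b\tau-12a)=1$, which gives statement 3. ∎

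By (4.2), equation (4.3) has the form (4.1) for layer $j+1$. All profiles driven by one clock share the same $b+1$ terms.

**Theorem 4.3.** *Let $d\ge1$, $n\ge\max\{25d,16\kappa\}$, and $\varepsilon\le n^{-(d+6)^2/2}$. There is a normalized DLCP with $A=0$, $M=I$, $n$ constraints, and $d+1$ states with the following property. Every piecewise polynomial within $\varepsilon$ of its last state has at least $(n/(25d))^d$ coefficients, whatever its degrees and breakpoints.*

*Proof.* Take $\nu=\lfloor n/(25d)\rfloor$, so that $2\nu\ge n/(25d)$. Construct the clocks $c_1,\dots,c_d$ by Lemma 4.2, with states $\zeta_1,\dots,\zeta_d$. This uses $d(b+1)\le n$ terms, so Lemma 4.1 applies.

The state $\zeta_d$ has $\nu(2\nu)^{d-1}$ disjoint pulses that rise from 0 to 1 and return to 0. Since $\varepsilon\le a_d/3$, an approximation of $a_d\zeta_d$ lies alternately above and below $a_d/2$ at $(2\nu)^d$ points. A piece of degree $k$ contains at most $k+1$ of these points. ∎

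In particular, each slot of level $d$ contains switches, so their number can be exponential in the dimension.

Fix $\kappa$ and $\theta$. Consider all normalized DLCPs with $n$ constraints, a diagonal P-matrix $M$, $P_0\le\ell$, $\|A\|\le1/\varepsilon$, and arbitrary $m$. Let $\mathcal C(n,\varepsilon)$ be the least number such that each of their states is within $\varepsilon$ of a piecewise polynomial with at most that many coefficients per component.

**Corollary 4.4.**

1. *If $n\to\infty$ with $\ln\ell=o(\ln n)$ and $\ln n=o(\ell)$, then*
$$\ln\mathcal C(n,\varepsilon)=(1+o(1))\sqrt{2\ln n\,\ln(1/\varepsilon)}.$$
2. *Let $r\ge7$ be an integer. A bound $\mathcal C(n,\varepsilon)\le C_r\,n^a\varepsilon^{-1/r}\ell^{C_r}$, valid for all $n$ and $\varepsilon$, holds for $a=r/2+3$ and fails for every $a<r/2-6$.*

*Proof.* Here $P=O(\ell)$ and $\Lambda=O(n\ell^3)$. The upper bounds follow from (2.6) and (2.11).

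For the lower bound in statement 1, apply Theorem 4.3 with $d=\lfloor\sqrt{2\ell/\ln n}\rfloor-6$. Then $d\to\infty$ and $\ln(25d)=o(\ln n)$. For statement 2, take $d=r-6$ and $\varepsilon=n^{-r^2/2}$. Letting $n\to\infty$ gives $r-6\le a+r/2$. ∎

### 4.2. The cost of the final state.

Theorem 4.3 leaves open the possibility of computing $x(1)$ cheaply without representing the trajectory. We exclude this under SETH [7]. The hypothesis states that for every $\delta>0$ there is a $k$ such that satisfiability of $k$-CNF formulas in $\mu$ variables cannot be decided in time $O(2^{(1-\delta)\mu})$.

**Theorem 4.5.** *Assume SETH and let $0<\delta<\sqrt2$. No algorithm computes $x(1)$ to accuracy $\varepsilon$, for all normalized DLCPs with $A=0$, $M=I$, and constant $f,g$, in time*
$$(S+\ell)^{O(1)}\exp\Big((\sqrt2-\delta)\sqrt{\ln n\,\ln(1/\varepsilon)}\Big),$$
*where $S$ is the input length.*

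*Proof.* Fix a large odd integer $d$. Take a $k$-CNF formula with $\mu$ variables and $\Gamma\le(2\mu+1)^k$ clauses. We may assume that $\mu$ is large and divisible by $d$. Split the variables into $d$ equal groups, and label the assignments of each group by $0,\dots,\nu-1$, where $\nu=2^{\mu/d}$.

Construct the clocks $c_0,\dots,c_d$. Each slot of level $d$ lies in one slot of every level $1,\dots,d$. Their labels specify an assignment of all the variables, and each assignment occurs on exactly $2^d$ slots.

For group $j$ and clause $l$, let $\gamma_a=1$ if assignment $a$ of that group does not satisfy the clause, and $\gamma_a=0$ otherwise. Lemma 4.2(3) gives a state $z_{jl}$ in layer $j$ that equals $\gamma_a$ on the level-$j$ slots with label $a$. Put $Z_l=\sum_jz_{jl}$. Then $Z_l\le d$ at all times. On a slot of level $d$, we have $Z_l=d$ if clause $l$ is violated, and $Z_l\le d-1$ otherwise.

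Next, use $c_d$ to drive three states $p_0,p_1,p_2$ in layer $d+1$. The profile of $p_a$ is the single pulse $\Phi_1$ with label $a$. In each slot of level $d$, their positive parts occur one after another. Each has height 1 and integral $3b^{-d-1}$. At all other times $p_a\le0$. Add two more layers:

$$\dot v=\frac{b^{d+1}}3\sum_{l=1}^\Gamma\big[(Z_l+p_0-d)_+-(Z_l+p_2-d)_+\big],\qquad\dot o=\frac{b^{d+1}}3(p_1-v)_+.$$

Consider a slot whose assignment violates $V$ clauses. During the pulse of $p_0$, the state $v$ rises from 0 to $V$. It stays at $V$ during the pulse of $p_1$, and returns to 0 during the pulse of $p_2$. Outside these pulses $v$ is constant, so $v\ge0$ always. Consequently $o$ increases by 1 on this slot if $V=0$, and is unchanged otherwise. Thus $o(1)$ equals $2^d$ times the number of satisfying assignments.

The system has $(d+1)(b+1)+2\Gamma+1$ terms and $d(\Gamma+1)+6$ states. For large $\mu$, Lemma 4.1 applies with $n=25(d+1)\nu$. The resulting input has length at most $n^3$ and can be written down in time $n^{O(1)}$, with an absolute exponent. Since $o$ lies in layer $d+3$, computing $x(1)$ to accuracy $\varepsilon=n^{-(d+9)^2/2}$ decides satisfiability.

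Put $\delta'=\delta/\sqrt2$. The supposed algorithm would decide the formula in time

$$n^{C+(1-\delta')(d+9)},$$

where $C$ does not depend on $d$ or $k$. For a sufficiently large fixed $d$, this is at most

$$n^{(1-\delta'/2)d}=O\big(2^{(1-\delta'/2)\mu}\big)$$

for every $k$. This contradicts SETH. ∎

These instances have $\ell=O(\ln n)$. On them the exponent in Corollary 2.5 is $(\sqrt2+o(1))\sqrt{\ell\ln n}$, so the upper and lower constants agree.

## 5. Conclusions.

The kinks of the constraint variable do not limit the order of the decoupling iteration. With adaptive piecewise polynomials, the iteration remains parallel in time and converges faster than any fixed order on normalized P-matrix DLCPs. The cost is polynomial in $n$ at each order when $M$ is diagonal or tridiagonal. For diagonal $M$, the exponent $\sqrt{2\ln n\ln(1/\varepsilon)}$ is optimal in the senses of Corollary 4.4 and Theorem 4.5.

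Three limitations remain. First, for an unstructured P-matrix our bound has $K=n2^n$, and we do not claim that it is sharp. For tridiagonal matrices, the upper and lower exponents differ by a factor $\sqrt3$. Second, long intervals are treated one window at a time, and for the Signorini problem the windows have length of order $\Delta x^2$. Third, the polynomial factors have not been optimized and the algorithm has not been tested numerically, so the accuracy at which it overtakes time-stepping in practice is not known.
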